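\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\title{Optimal $l_1$ weight norms of deep networks approximating analytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the least $l_1$ weight norm of an absolute value or ReLU network that $\eps$-approximates a given non-affine analytic function on $[0,1]^d$ has exact order $\ln(1/\eps)$, with no restriction on the architecture. At depth $L$ the exact order is $L\eps^{-1/(2L+2)}$. For non-negative strongly convex functions the factor in front of $\ln(1/\eps)$ tends to $e/2$ as $d\to\infty$. With the absolute value activation, the optimal order is attained together with polylogarithmic width and bounded path norm.

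\vskip.2cm\noindent{\bf Keywords}: deep neural networks, analytic functions, $l_1$ regularization, path norm, lower bounds
\end{abstract}

\section{Introduction}

Penalties on the weights are a standard way of controlling the complexity of a neural network, and the $l_1$ penalty is the usual convex substitute for the number of nonzero weights (see \cite{NTS} and \cite{TXL}). To understand such a penalty one needs to know how large it must be if a given function is to be approximated with a given accuracy.

Analytic functions can be $\eps$-approximated by ReLU networks of size polylogarithmic in $1/\eps$ (\cite{EW}, \cite{OSZ}), and the joint dependence of the error on depth and width is studied in \cite{LSW}. Beknazaryan \cite{B} uses the absolute value activation to make the path norm polylogarithmic as well. For functions with a bounded analytic continuation to a suitable region, Theorem 3.2 of \cite{B} gives depth $O(\ln^2\frac1\eps)$, width $O(\ln^{d+2}\frac1\eps)$ and path norm $O(\ln^{2d+5}\frac1\eps)$, and it is deduced there that the $l_1$ weight norm is $O(\ln^{4d+6}\frac1\eps)$.

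The known lower bounds do not say how far the last estimate can be reduced. The bounds for individual functions in \cite{Te}, \cite{Y} and \cite{SS} count linear pieces, whereas a network of arbitrarily small norm can have arbitrarily many pieces. The bounds for norm constrained networks in \cite{JWY} concern the worst function in a H\"older ball. We are not aware of an earlier lower bound that tends to infinity as $\eps\to0$ for the $l_1$ weight norm of deep networks of unrestricted width approximating a fixed smooth function.

In this paper we determine the order of this norm. We show that (i) the exponent $4d+6$ can be replaced by $1$, with the same order of width, a smaller depth and a path norm independent of $\eps$; (ii) no smaller order is possible for any non-affine function; (iii) at each depth $L$ the optimal order is $L\eps^{-1/(2L+2)}$. For non-negative strongly convex functions our upper and lower leading constants agree in the limit $d\to\infty$. For the function $x^2$ we show that the absolute value gives a strictly smaller leading constant than the ReLU. The orders are found for all $l_q$ penalties with $0<q<2$.

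Our lower bounds replace the count of linear pieces by a sum of fractional powers of the jumps of the derivative. Such sums describe the cost of shallow univariate networks in \cite{SESS} (power $1$) and \cite{NN1} (powers below $1$). For the power $1$, propagation through deep ReLU networks is studied in \cite{NGBU}; see also \cite{NN2}. We propagate the fractional powers through layers of any width, and use singular values to remove the resulting dependence on the depth. The upper bounds build on ridge expansions \cite{Ba}, compositions of triangle waves (\cite{Te}, \cite{Y}, \cite{LSYZ}), the exchange of large weights for depth \cite{EPGB}, and the observation from \cite{B} that the absolute value produces triangle waves cheaply.

\textit{Notation:} We fix $q\in(0,2)$ and put
$$\theta=q/2,\qquad \beta=1-q/2,$$
so that $\theta=\beta=1/2$ for the $l_1$ norm. For a matrix or a vector $W$ we write $\|W\|_q^q=\sum_{i,j}|W_{ij}|^q$, and $|W|$ is the matrix with entries $|W_{ij}|$. The Euclidean norm is $\|\cdot\|_2$. For a continuous piecewise linear function $u$ of one variable, $[u']_t=u'(t+)-u'(t-)$. A function on $[0,1]^d$ is called smooth (analytic) if it is $C^\infty$ (real analytic) on a neighbourhood of $[0,1]^d$. The positive constants $c,C$ may change from line to line. They depend only on $d$, $q$ and the target function $f$, and so does the meaning of ``small $\eps$''.

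\section{The class of networks and their norms}

Let $\alpha$ be either the absolute value $a(x)=|x|$ or the ReLU $\sigma(x)=\max\{0,x\}$. As in \cite{B}, the biases are supplied by a constant input coordinate, and a network of depth $L$ is
$$g(\x)=W_L\circ\alpha\circ W_{L-1}\circ\dots\circ\alpha\circ W_0(1,\x),\qquad \x\in\R^d,$$
where the matrices have arbitrary compatible sizes. Its width is the largest number of neurons in a layer. With the matrices of $g$ we associate the quantities
$$S(g)=\sum_{i=0}^L\|W_i\|_q^q,\qquad P(g)=\prod_{i=0}^L\|W_i\|_q^q,\qquad \|g\|_\times=\big\|\,|W_L|\cdots|W_0|\,\big\|_1 .$$
The last one is the path norm. For $q=1$ the first one is the $l_1$ weight norm, and the second one is the scale invariant quantity through which that norm enters the capacity bounds of \cite{NTS}.

The inequality of arithmetic and geometric means, and the inequality $te^{x/t}\geq ex$ for $t>0$, give
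\begin{equation}\label{amgm}
S(g)\geq (L+1)P(g)^{1/(L+1)}\geq e\ln P(g).
\end{equation}
Multiplying the matrices by positive numbers with product $1$ does not change the function $g$, nor $P(g)$, nor $\|g\|_\times$. As observed in \cite{NTS}, the first inequality in \eqref{amgm} can thus be turned into an equality.

The following consideration explains the exponents below. To approximate $x^2$ within $\eps$ by interpolation one uses $n\asymp\eps^{-1/2}$ breakpoints, with jumps of the derivative of order $1/n$. The sum of these jumps is bounded, but the sum of their $\theta$-th powers has order $\eps^{-\beta/2}$. The power $\theta=q/2$ is chosen so that the Cauchy--Schwarz inequality bounds the effect of a matrix $W$ on the squares of such sums by the factor $\|W\|_q^q$, whatever its size. The activation will contribute the factor
$$\Lambda=\begin{cases}4,&\alpha=a,\\ (1+2^\beta)^2/4,&\alpha=\sigma.\end{cases}$$

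\section{Main results}

We begin with a regularity estimate in which the width does not appear.

\begin{lemma}\label{jumps}
Let $h:\R^d\to\R^p$ be a network of depth $l$, and let $u$ be its restriction to a line, parametrized by arc length. Then
$$\sum_t\big\|[u']_t\big\|_2^{\theta}\leq 4\sqrt d\,\big(\Lambda^lP(h)\big)^{1/2}.$$
\end{lemma}

We say that $f\in C^2([0,1]^d)$ is \textit{curved in $k$ directions} if at some interior point its Hessian is positive definite or negative definite on a subspace of dimension $k$. Every non-affine function is curved in one direction, and a strongly convex function is curved in $d$ directions. Put
$$\eta_k=\frac{\ln\Lambda}{\ln(\Lambda k)}.$$

\begin{lemma}\label{lower}
Let $f\in C^2([0,1]^d)$ be curved in $k\geq1$ directions. For small $\eps$, every network $g$ of any depth $L$ with $\int_{[0,1]^d}|f-g|\leq\eps$ satisfies
$$P(g)\geq c\,\eps^{-\beta}\max\{\Lambda^{-L},\eps^{\eta_k}\}.$$
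\end{lemma}

Let $S(f,\eps)$ and $P(f,\eps)$ be the infima of $S(g)$ and $P(g)$ over all networks with $|f-g|\leq\eps$ on $[0,1]^d$. Let $S_L(f,\eps)$ be the infimum of $S(g)$ over those of them that have depth exactly $L$.

\begin{theorem}\label{order}
Let $f$ be smooth and not affine. For small $\eps$ and all $L\geq1$,
\begin{equation}\label{depth}
c\,L\,\eps^{-\beta/(L+1)}\leq S_L(f,\eps)\leq C\,L\,\eps^{-\beta/(L+1)}.
\end{equation}
Moreover,
\begin{equation}\label{log}
\frac{e\beta}{\Lambda}\ln\frac1\eps-C\leq S(f,\eps)\leq(e+1)\beta\ln\frac1\eps+C.
\end{equation}
\end{theorem}

Note that in \eqref{log} the function and the dimension affect only the additive constants. By Lemma \ref{lower}, all our lower bounds remain true for $f\in C^2$ and for errors measured in $L^p$, $p\geq1$. The restriction $q<2$ is necessary: for $q=2$ the construction in Lemma \ref{shallow} below has bounded norm.

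When $f$ is curved in many directions, the loss of the factor $\Lambda$ can be almost entirely avoided.

\begin{theorem}\label{constant}
Let $f$ be smooth and curved in $k$ directions. For small $\eps$,
$$c\,\eps^{-\beta+\eta_k}\leq P(f,\eps)\leq C\eps^{-\beta}.$$
If also $f\geq0$, then
$$e(\beta-\eta_k)\ln\frac1\eps-C\leq S(f,\eps)\leq e\beta\ln\frac1\eps+C.$$
\end{theorem}

For example, let $q=1$ and $f(\x)=x_1^2+\dots+x_d^2$. As $\eps\to0$, all limit points of $S(f,\eps)/\ln\frac1\eps$ lie within $O(1/\ln d)$ of $e/2$. Also, for $d\geq5$ the product $\prod_i\|W_i\|_1$ must grow like a power of $1/\eps$, however deep the network is. A logarithmic $l_1$ weight norm therefore does not lead to a polylogarithmic capacity bound through this product.

In dimension one the constant $e/2$ can be beaten, and the choice of activation matters.

\begin{theorem}\label{separation}
Let $q=1$, $d=1$ and $f(x)=x^2$. As $\eps\to0$,
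$$S(f,\eps)\leq(0.625+o(1))\log_2\frac1\eps\quad\text{for }\alpha=a,\qquad S(f,\eps)\geq0.646\log_2\frac1\eps-C\quad\text{for }\alpha=\sigma.$$
\end{theorem}

The networks giving the upper bounds above have width polynomial in $1/\eps$. For analytic functions this is not needed.

\begin{theorem}\label{analytic}
Let $\alpha=a$ and let $f$ be analytic on $[0,1]^d$. For small $\eps$ there is a network $g$ of depth at most $C\ln\frac1\eps$ and width at most $C\ln^{d+2}\frac1\eps$, with all weights in $[-2,2]$, such that
$$\|g\|_\times\leq C,\qquad S(g)\leq C\ln\frac1\eps,\qquad |f(\x)-g(\x)|\leq\eps\quad\text{for all }\x\in[0,1]^d.$$
\end{theorem}

This covers all the functions in Theorem 3.2 of \cite{B}. For non-affine $f$ the order of $S(g)$ is optimal by \eqref{log}, and by \eqref{depth} every approximant with $S(g)=O(\ln\frac1\eps)$ has depth of exact order $\ln\frac1\eps$. We do not determine the best leading constant in \eqref{log} for a fixed $d$.

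\section{Proofs}

We will often use that $(x+y)^\theta\leq x^\theta+y^\theta\leq2^\beta(x+y)^\theta$ for $x,y\geq0$. For a continuous piecewise linear function $u$ on a circle, with finitely many pieces, let
$$v(u)=\sum_t|[u']_t|^\theta .$$

\begin{lemma}\label{act}
We have $v(\alpha\circ u)\leq\sqrt\Lambda\,v(u)$.
\end{lemma}

\begin{proof}
Let $v_+$ and $v_-$ be the parts of the sum $v(u)$ that come from the sets $\{u>0\}$ and $\{u<0\}$, and let $v_*=\min\{v_+,v_-\}\leq v(u)/2$. Call a zero $t$ of $u$ a crossing if $u'(t-)u'(t+)>0$. Put $\mu_t=\min\{|u'(t-)|,|u'(t+)|\}$, and let $X$ be the sum of $\mu_t^\theta$ over the crossings.

Consider an arc on which $u\neq0$ and at whose ends $u=0$. The slopes of $u$ at the two ends, taken inside the arc, have opposite signs. If their absolute values are $b$ and $b'$, then the jumps inside the arc contribute at least $(b+b')^\theta\geq2^{-\beta}(b^\theta+b'^\theta)$ to $v(u)$. Each crossing is an end of one positive arc and of one negative arc. Summing over the arcs of either sign, we get $X\leq2^\beta v_*$.

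At a zero which is not a crossing, $|[u']_t|=|u'(t-)|+|u'(t+)|\geq|[(\alpha\circ u)']_t|$. At a crossing,
$$|[(a\circ u)']_t|=2\mu_t+|[u']_t|,\qquad |[(\sigma\circ u)']_t|\leq\mu_t+|[u']_t|.$$
Away from the zeros the absolute values of the jumps are unchanged, except that $\sigma$ removes the jumps in $\{u<0\}$. Hence
\begin{align*}
v(a\circ u)&\leq v(u)+2^\theta X\leq v(u)+2v_*\leq2v(u),\\
v(\sigma\circ u)&\leq v(u)-v_-+X\leq v(u)+(2^\beta-1)v_*\leq\tfrac12(1+2^\beta)v(u).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{jumps}]
Take a segment of the line that contains all the breakpoints in its interior, and traverse it forth and back at unit speed. Every neuron then becomes a function on a circle. Let $u_{i,j}$ be the $j$-th neuron of layer $i$, where layer $0$ is the input $(1,\x)$, and let $V_i=\sum_jv(u_{i,j})^2$.

The derivative of each coordinate of $\x$ has at most two jumps, of size at most $2$, so $V_0\leq16d$. By Lemma \ref{act} and the Cauchy--Schwarz inequality,
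$$V_{i+1}\leq\Lambda\sum_{j}\Big(\sum_{j'}|(W_i)_{jj'}|^\theta v(u_{i,j'})\Big)^2\leq\Lambda\|W_i\|_q^q\,V_i,\qquad 0\leq i<l.$$
Let $\w_j$ be the columns of $W_l$. Since $q<2$, we have $\sum_j\|\w_j\|_2^q\leq\|W_l\|_q^q$. Therefore
$$\sum_t\big\|[u']_t\big\|_2^\theta\leq\sum_j\|\w_j\|_2^\theta\,v(u_{l,j})\leq\big(\|W_l\|_q^q\,V_l\big)^{1/2}\leq4\sqrt d\,\big(\Lambda^lP(h)\big)^{1/2}.$$
This is the required bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Choose a point $\x_0$, a $k$-dimensional subspace $V$ and $\rho,\kappa>0$ such that the ball of radius $2\rho$ about $\x_0$ lies in the cube, and on this ball $|\xi^\top\nabla^2f\,\xi|\geq\kappa$ for all unit vectors $\xi\in V$. Let $Q$ be the ball of radius $\rho$ about $\x_0$.

\textit{Step 1: networks are nearly affine at small scales.} Let $h$ be a network of depth $l$. For almost every $\z$, every pre-activation of $h$ is affine near $\z$, and it is either nonzero at $\z$ or identically zero near $\z$. At such points the Jacobian of $h$ is
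\begin{equation}\label{jac}
J(\z)=W_lD_lW_{l-1}\cdots D_1W_0\,\iota,
\end{equation}
where $\iota\w=(0,\w)$ and the $D_i$ are diagonal with entries in $\{-1,0,1\}$. Put
$$R(\z,\w)=\|h(\z+\w)-h(\z)-J(\z)\w\|_2 .$$
Restrict $h$ to the line through $\z$ parallel to $\w$, and call the restriction $u$. Then $R(\z,\w)^\theta\leq\|\w\|_2^\theta\sum\|[u']_t\|_2^\theta$, where the sum is over the breakpoints between $\z$ and $\z+\w$. As $\z$ moves along this line, each breakpoint is counted on a set of length $\|\w\|_2$. Lemma \ref{jumps} and Fubini's theorem give
\begin{equation}\label{rem}
\int_QR(\z,\w)^\theta\,d\z\leq C\big(\Lambda^lP(h)\big)^{1/2}\|\w\|_2^{1+\theta}.
\end{equation}

\textit{Step 2: second differences.} Let $r=A\sqrt\eps$ with a constant $A\geq1$ to be chosen, and let $\eps$ be so small that $2r\leq\rho$. Let $\z$ be uniformly distributed in $Q$, and let $\w$ be independent of $\z$ and uniformly distributed in the ball of radius $r$ about $0$. Let $\xi=\xi(\z)\in V$ be any unit vector depending measurably on $\z$. Put $\y=\z+\w$ and
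$$\Delta u=u(\y+r\xi)-2u(\y)+u(\y-r\xi),\qquad R^*=R(\z,\w+r\xi)+2R(\z,\w)+R(\z,\w-r\xi).$$
Given $\z$, each of the vectors $\w$ and $\w\pm r\xi$ has density at most $2^d$ times the uniform density on the ball of radius $2r$. The latter does not depend on $\z$. Hence $\E|\Delta(f-g)|\leq C\eps$ with $C$ independent of $A$, and, by \eqref{rem},
\begin{equation}\label{up}
\E(R^*)^\theta\leq C\big(\Lambda^lP(h)\big)^{1/2}r^{1+\theta}.
\end{equation}
We also have $|\Delta f|\geq\kappa r^2$. Fixing $A$ large enough, we obtain from Jensen's inequality that
\begin{equation}\label{down}
\E|\Delta g|^\theta\geq(\kappa r^2)^\theta-(C\eps)^\theta\geq c\,r^{2\theta}.
\end{equation}
Take $h=g$ and a constant $\xi$. Affine functions have zero second differences, so $|\Delta g|\leq R^*$. Comparing \eqref{up} with \eqref{down} gives
\begin{equation}\label{first}
P(g)\geq c\,\Lambda^{-L}r^{2\theta-2}\geq c\,\Lambda^{-L}\eps^{-\beta}.
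\end{equation}

\textit{Step 3: removing the depth.} Let $l=\lceil\ln(1/\eps)/\ln(\Lambda k)\rceil$. As $\Lambda^{-l}\geq\eps^{\eta_k}/\Lambda$, it remains to prove that $P(g)\geq c\Lambda^{-l}\eps^{-\beta}$. By \eqref{first} we may assume that $L>l$, and no matrix of $g$ is zero.

Normalize the matrices to have $\|W_i\|_q=1$, which divides the output by $P(g)^{1/q}$. Let $h$ be the network formed by the normalized matrices $W_0,\dots,W_l$, so that $P(h)=1$. The remaining matrices have Euclidean operator norm at most $1$. Thus
\begin{equation}\label{lip}
|g(\x)-g(\x')|\leq P(g)^{1/q}\|h(\x)-h(\x')\|_2\qquad\text{for all }\x,\x'.
\end{equation}

Denote by $\lambda_1(W)\geq\lambda_2(W)\geq\dots$ the singular values of a matrix $W$, padded with zeros. By the spectral theorem and the concavity of $t^\theta$,
$$\sum_j\lambda_j(W)^q=\sum_j\big((W^\top W)^\theta\big)_{jj}\leq\sum_j\big((W^\top W)_{jj}\big)^\theta\leq\|W\|_q^q .$$
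So $\lambda_1(W_i)\cdots\lambda_k(W_i)\leq k^{-k/q}$ for every $i$. The product of the $k$ largest singular values is submultiplicative, being the operator norm of the $k$-th exterior power. From \eqref{jac} we get $\lambda_k(J(\z))\leq k^{-l/q}$. By the min-max principle, $V$ contains a unit vector $\xi(\z)$ with
$$\|J(\z)\xi(\z)\|_2\leq k^{-l/q}.$$
This choice can be made measurably because $J$ takes finitely many values.

We use this $\xi$ in Step 2. Applying \eqref{lip} to the two pairs $\y$, $\y\pm r\xi$, we get
$$|\Delta g|\leq P(g)^{1/q}\big(2rk^{-l/q}+R^*\big).$$
Together with \eqref{up} and \eqref{down} this yields
$$r^{2\theta}\leq C\,P(g)^{1/2}\big(r^\theta k^{-l/2}+\Lambda^{l/2}r^{1+\theta}\big).$$
Since $(\Lambda k)^l\geq1/\eps\geq r^{-2}$, the first term in the brackets does not exceed the second. Hence $P(g)\geq c\Lambda^{-l}\eps^{-\beta}$.
\end{proof}

We turn to the upper bounds. Multiplying a smooth function $f$ by a cutoff and extending it with period $2$ in each variable, we can write
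\begin{equation}\label{fourier}
f(\x)=\sum_{\nu\in\mathbb{Z}^d}c_\nu\cos\big(\pi t_\nu(\x)\big),\qquad t_\nu(\x)=\nu\cdot\x+b_\nu,\qquad \x\in[0,1]^d,
\end{equation}
where the $c_\nu\geq0$ decay faster than any power of $\|\nu\|_1$. We choose the phases $b_\nu$ in $[\|\nu\|_1,\|\nu\|_1+2)$. Then $0\leq t_\nu\leq M_\nu$ on the cube, where $M_\nu=2\|\nu\|_1+2$.

\begin{lemma}\label{shallow}
For smooth $f$ and $\eps\in(0,1)$ there is a network $g$ of depth $1$ with $|f-g|\leq\eps$ on $[0,1]^d$ and $P(g)\leq C\eps^{-\beta}$.
\end{lemma}

\begin{proof}
For $n\geq1$ put $n_\nu=\lfloor nc_\nu^{1/4}\rfloor$. In \eqref{fourier} drop the terms with $n_\nu=0$. For each of them $c_\nu\leq c_\nu^{1/2}n^{-2}$. In each of the finitely many other terms replace $\cos\pi t$ by its piecewise linear interpolant on $[0,M_\nu]$ with step $1/n_\nu$. This causes an error of at most $Cc_\nu n_\nu^{-2}\leq Cc_\nu^{1/2}n^{-2}$. The total error is thus at most $\eps$ for $n=C\eps^{-1/2}$.

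The interpolant is the sum of an affine function and a combination of the functions $\alpha(t-j/n_\nu)$, $0<j<n_\nu M_\nu$, with coefficients bounded by $\pi^2/n_\nu$. As a function of $\x$, the affine part has coefficients bounded by $CM_\nu^2$. Since $\sum c_\nu M_\nu^2<\infty$, all the affine parts together are realized with bounded weights by the neurons $\alpha(1),\alpha(x_1),\dots,\alpha(x_d)$.

The neuron $\alpha(t_\nu(\x)-j/n_\nu)$ has incoming weights bounded by $M_\nu$ and an outgoing weight bounded by $\pi^2c_\nu/n_\nu$. Rescale it so that all these weights are bounded by $C(M_\nu c_\nu/n_\nu)^{1/2}$. Then for $i=0,1$,
$$\|W_i\|_q^q\leq C+C\sum_{n_\nu\geq1}n_\nu M_\nu\Big(\frac{M_\nu c_\nu}{n_\nu}\Big)^\theta\leq C+Cn^\beta\sum_\nu M_\nu^2c_\nu^\theta\leq C\eps^{-\beta/2}.$$
Multiplying the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{order} and \ref{constant}]
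By Lemma \ref{lower} and \eqref{amgm}, an approximant of depth $L$ satisfies
$$S(g)\geq\frac{L+1}{\Lambda}\big(c\eps^{-\beta}\big)^{1/(L+1)}\geq\frac e\Lambda\ln\big(c\eps^{-\beta}\big),$$
as well as $P(g)\geq c\eps^{-\beta+\eta_k}$ and $S(g)\geq e\ln(c\eps^{-\beta+\eta_k})$. These are all the lower bounds. The upper bound for $P(f,\eps)$ is Lemma \ref{shallow}.

Suppose that $f\geq0$. Append to the network from Lemma \ref{shallow} another $L-1$ layers, each with one neuron and weight $1$. The error does not increase, because $\alpha$ is $1$-Lipschitz and $\alpha\circ f=f$. After rescaling the matrices to equal norms we get
$$S_L(f,\eps)\leq(L+1)\big(C\eps^{-\beta}\big)^{1/(L+1)}.$$
For general $f$ apply this to $f+\max|f|$. Carry the constant $1$ through the hidden layers by one more neuron per layer, with weight $1$, and use it to subtract $\max|f|$ at the output. This adds $L+C$ to the last bound and proves \eqref{depth}. The choice $L+1=\lceil\ln(C\eps^{-\beta})\rceil$ gives both upper bounds for $S(f,\eps)$.
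\end{proof}

The two remaining proofs use the triangle waves $Z_M(y)=\operatorname{dist}(My,2\mathbb{Z})$, $y\in[0,1]$, $M\in\mathbb{N}$. They satisfy
\begin{equation}\label{double}
Z_{2M}=1-|2Z_M-1|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{separation}]
For $\alpha=\sigma$ the claim follows from \eqref{log}, since $2e(1+\sqrt2)^{-2}\ln2>0.646$.

Let $\alpha=a$ and $\varphi(y)=y(1-y)$. The interpolant of $\varphi$ with step $1/M$ is
$$\varphi_M(y)=\frac{M-1}{2M}-\frac1M\sum_{j=1}^{M-1}\Big|y-\frac jM\Big|,\qquad\text{and}\qquad\varphi=\varphi_M+M^{-2}\varphi\circ Z_M .$$
Put $y_0=x$, $y_{s+1}=|2y_s-1|$ and $F_s=x^2+4^{-s}\varphi(y_s)\geq0$. By \eqref{double}, $y_{s+j}=1-Z_{2^j}(y_s)$ for $j\geq1$. As $\varphi(1-y)=\varphi(y)$, we obtain
\begin{equation}\label{update}
F_0=x,\qquad F_{s+j}=F_s-4^{-s}\varphi_{2^j}(y_s).
\end{equation}
Let $m=\lceil\frac14\log_2\frac1\eps\rceil$, so that $|F_{2m}-x^2|\leq\eps$. Starting from $2m$, repeatedly halve and round up until $1$ is reached, and then add $0$ to the list. This gives integers $0=s_0<s_1<\dots<s_N=2m$ with $N=O(\ln m)$, $s_{N-1}=m$ and $s_{i+1}-s_i\leq s_i+1$.

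The network has depth $m+1$. Its layer $s\geq1$ contains the neurons $\sqrt m\,2^{-s}$ and $2^{-s}y_s$, and an accumulator whose initial value is $F_0$. In the first layer these three neurons cost $O(\sqrt m)$. In each later layer the first neuron uses the weight $1/2$, the second uses the weights $1$ and $-1/(2\sqrt m)$, and the accumulator is copied with weight $1$. The total cost is $\frac52m+O(\sqrt m)$.

For each $i<N$ let $s=s_i$ and $M=2^{s_{i+1}-s_i}\leq2^{s+1}$. Add to layer $s+1$ the $M$ neurons $4^{-s}$ and $4^{-s}|y_s-j/M|$, $0<j<M$. Each of them needs at most two incoming weights, both bounded by $2^{-s}$. By \eqref{update}, outgoing weights of total size at most $2$ change the accumulator in layer $s+2$ from $F_{s_i}$ to $F_{s_{i+1}}$; here layer $m+2$ means the output. Thus each update costs at most $6$. The network computes $F_{2m}$, and its $l_1$ weight norm is at most $\frac52m+O(\sqrt m)=(\frac58+o(1))\log_2\frac1\eps$.
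\end{proof}

For Theorem \ref{analytic} we need a network for the cosine that has bounded path norm and few layers.

\begin{lemma}\label{cos}
Let $\alpha=a$. There are absolute constants $K_0\in\mathbb{N}$ and $C$ with the following property. For every positive multiple $K$ of $K_0$ and every $m\geq1$, the function $\cos\pi y$ is approximated on $[0,1]$ within $\pi^2K^{-m}$ by a network of depth at most $Cm$ and width at most $C(K+m)$, with weights bounded by $CK^2$ and path norm at most $C$.
\end{lemma}

\begin{proof}
\textit{Step 1: a recursion.} Let $K\geq2$ and $\omega_s=\pi K^{-s}$. For a function $u$ on $[0,1]$ put $u^\circ(y)=u(y)-(1-y)u(0)-yu(1)$, and define
$$U_s(y)=\big(\omega_s^{-2}(\cos\omega_sy)^\circ,\ \omega_s^{-3}(\sin\omega_sy)^\circ\big)^\top .$$
Both components vanish at $0$ and $1$ and have second derivative bounded by $1$, so they are $1$-Lipschitz. For $s\geq1$ they are concave, and hence non-negative.

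Let $I_s$ be the interpolant of $U_s$ with step $1/K$. On a grid interval we have $y=t+\tau Z_K(y)/K$, where $t$ is the endpoint with $Kt$ even and $\tau=\pm1$. The addition formulas give
\begin{equation}\label{rec}
U_s(y)=I_s(y)+\frac1{K^2}\begin{pmatrix}\cos\omega_st&-\tau K^{-1}\omega_s\sin\omega_st\\ \omega_s^{-1}\sin\omega_st&\tau K^{-1}\cos\omega_st\end{pmatrix}U_{s+1}(Z_K(y)).
\end{equation}
The entries of this matrix are step functions of $y$ with $K$ steps. Those in the first column are bounded, uniformly Lipschitz functions of $t$, and $t$ is monotone in $y$. Those in the second column are bounded by $\pi/K$. Off the grid, each entry therefore equals $\sum_{j=0}^{K-1}\gamma_j\mathbf{1}_{\{y>j/K\}}$, where $\sum_j|\gamma_j|$ is bounded by an absolute constant.

If $u$ is a component of $U_{s+1}\circ Z_K$, then $u$ is non-negative, $K$-Lipschitz and zero on the grid. Its product with such an entry is thus
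\begin{equation}\label{gate}
\sum_{j=0}^{K-1}\gamma_j\min\big\{|u|,\,K\sigma(y-j/K)\big\}.
\end{equation}

\textit{Step 2: the network.} Path norms can be computed layer by layer. The inputs have path norm $1$, the activation preserves path norms, and they are subadditive under linear combinations. In particular, non-negative quantities are copied to later layers with no change of path norm.

The function $Z_M$ is a combination of $1$, $y$ and the $|y-j/M|$, $0<j<M$, with coefficients bounded by $M^2$, $M$ and $M$, respectively. So it is a network of depth $1$ with path norm at most $4M^2$. Let $K_0\geq2$ be a power of $2$ and $K=K_0M$. Applying \eqref{double} $\log_2K_0$ times, we realize $Z_K$ with path norm at most
$$K_0(4M^2+2)\leq Y:=6K^2/K_0 .$$
The network first computes and stores $y_0=y$ and $y_{s+1}=Z_K(y_s)$ for $s<m$. The path norm of $y_s$ is at most $Y^s$.

It then sets $\tilde U_m=0$ and computes $\tilde U_{m-1},\dots,\tilde U_0$ by \eqref{rec} and \eqref{gate}, with $y_s$ in place of $y$ and $\tilde U_{s+1}$ in place of $U_{s+1}(Z_K(y))$. Here we use
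$$\sigma(y-t)=\tfrac12(|y-t|+y-t),\qquad\min\{u,w\}=\tfrac12(|u+w|-|u-w|)\quad(u,w\geq0).$$
Each step takes two layers of width $O(K+m)$, and the path norm of a minimum is at most the sum of the path norms of its arguments.

Let $E_s$ be the largest error of a component of $\tilde U_s$ as an approximation of $U_s(y_s)$, and let $B_s$ be the largest path norm of a component. Each component of $I_s'$ has absolute value and total variation at most $1$. Hence, with an absolute constant $C_0\geq1$ that does not depend on $K_0$,
$$E_s\leq C_0K^{-2}E_{s+1},\quad E_m\leq1,\qquad B_s\leq C_0Y^s+C_0K^{-2}B_{s+1},\quad B_m=0.$$
Fix $K_0\geq12C_0$. Then $E_0\leq K^{-m}$ and $B_0\leq C_0\sum_{s\geq0}(6C_0/K_0)^s\leq2C_0$. Finally, $\cos\pi y$ equals $1-2y$ plus $\pi^2$ times the first component of $U_0(y)$. The bounds on the depth, the width and the weights can be read off from the construction.
\end{proof}

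\begin{proof}[Proof of Theorem \ref{analytic}]
Write $\ell=\ln(1/\eps)$ and $s=(d+2)/(d+1)>1$. We use the standard facts that Gevrey cutoff functions of order $s$ exist, that their products with analytic functions are Gevrey of order $s$, and that the Fourier transform of a compactly supported Gevrey function of order $s$ is $O(\exp(-c\|\cdot\|_1^{1/s}))$ (\cite{R}, Chapter 1). With such a cutoff, $c_\nu\leq C\exp(-c\|\nu\|_1^{1/s})$ in \eqref{fourier}. Dropping the terms with $\|\nu\|_1>N=C\ell^s$ therefore causes an error of at most $\eps/2$.

Take $K=K_0\lceil\ell\rceil$ and $m=\lceil\ln(C/\eps)/\ln K\rceil\leq C\ell/\ln\ell$. For each remaining $\nu$ apply the network from Lemma \ref{cos} to $Z_{M_\nu}(t_\nu/M_\nu)$, using that
$$\cos\pi t_\nu=\cos\big(\pi Z_{M_\nu}(t_\nu/M_\nu)\big).$$
Place these networks, which all have the same depth, in parallel and sum their outputs with the coefficients $c_\nu$. The resulting network approximates $f$ within $\eps$. Its width is at most $CN^d(N+K+m)\leq C\ell^{d+2}$, and its path norm is at most $C\sum c_\nu M_\nu^2\leq C$. It has at most $C\ell/\ln\ell$ matrices, and each of them satisfies $\|W_i\|_q\leq\ell^C$.

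Let $b_i$ be the least non-negative integer with $\|W_i\|_q\leq2^{b_i}$. Then $b=\sum_ib_i\leq C\ell$. Divide each $W_i$ by $2^{b_i}$, and insert $b$ layers in front of the network, each of which multiplies the $d+1$ non-negative input coordinates by $2$. Neither the function on $[0,1]^d$ nor the path norm changes. The new network has depth at most $C\ell$, its weights lie in $[-2,2]$, and each of its matrices satisfies $\|W\|_q^q\leq4(d+1)$. Hence $S(g)\leq C\ell$.
\end{proof}

\end{document}
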